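# The exchangeability horizon of kernel density predictives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive resampling from a kernel density estimate is known to produce an asymptotically exchangeable sequence. We study how far this can be strengthened, by measuring the total variation distance from the law of the next $k$ points, given the first $n$, to the set of exchangeable laws. Let the kernel have mean zero and finite variance, let the bandwidths be $cn^{-a}$, and let the first $n$ points be i.i.d. from a density or generated by the scheme itself. We prove that the distance tends to one when $k/n^{14/15}\to\infty$, unless the kernel is Laplace and $a=1/2$. The exponent is sharp, and it is attained only at $a=1/5$. For Gaussian and Laplace kernels with $a\le1/2$, and i.i.d. data from a class of beta-like densities, we find the critical block length and the exact limiting distance in every non-exceptional case. The exception is real: for Beta(2,2) data, its distance tends to zero when $k=o(n/\log^4n)$. We also show that, for $a<1$, Gaussian kernels give almost conditionally identically distributed sequences, while the uniform kernel does not.

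## 1 Introduction

A predictive Bayesian specifies how each observation is forecast from the earlier ones, imputes an infinite future from these forecasts, and reports the distribution of a parameter computed from the completed sequence. This is the martingale posterior of Fong et al. (2023). We consider forecasts given by a kernel density estimator (KDE). Write $\mathbb P_m=m^{-1}\sum_{i\le m}\delta_{Y_i}$, $\mathcal G_m=\sigma(Y_1,\dots,Y_m)$ and $M_h(x)=h^{-1}M(x/h)$ for any function $M$. The resampling rule is
$$
Y_{m+1}\mid\mathcal G_m\sim f_m=K_{h_m}*\mathbb P_m,\qquad h_m=cm^{-a},\quad a,c>0,\tag{1.1}
$$
where $K$ is a probability density on $\mathbb R$ with mean zero and finite variance $\kappa$.

Under these assumptions, Christensen et al. (2026, Theorem 2.1) prove that the predictives converge weakly almost surely (a.s.). Hilbert (2026) gives an independent proof. The sequence is therefore asymptotically exchangeable (Aldous, 1985, Lemma 8.2). This is the link with ordinary Bayesian inference, in which the future is exactly exchangeable given the data. It concerns only blocks of fixed length, however, whereas resampling is run for many more steps than there are observations.

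Our aim is to find how long the blocks can be. Let $P_{n,k}$ be the conditional law of $(Y_{n+1},\dots,Y_{n+k})$ given $\mathcal G_n$, and put
$$
\Delta_{n,k}=\inf\{\|P_{n,k}-Q\|_{\rm TV}:Q\text{ is an exchangeable law on }\mathbb R^k\},
$$
where $\|P-Q\|_{\rm TV}=\sup_A|P(A)-Q(A)|$. The law $Q$ may depend on the first $n$ points in any way. We let $n\to\infty$ in two settings.

- **(I)** The points $Y_1,\dots,Y_n$ are i.i.d. observations from a density $f$, and resampling starts at $m=n$.
- **(II)** The points $Y_1,\dots,Y_{n_0}$ are fixed, and resampling starts at $m=n_0$.

The critical length turns out to be
$$
\tau_n=\begin{cases}n^{(2+4a)/3},&0<a\le1/5,\\ n^{1-a/3},&1/5\le a\le1/2,\end{cases}\tag{1.2}
$$
for the examples in Section 3. For the lower bound we extend this definition by $\tau_n=n^{1-a/3}$ for $1/2<a<1$, and $\tau_n=(n^2\log n)^{1/3}$ for $a\ge1$. The largest order is $n^{14/15}$, reached only at $a=1/5$.

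The closest earlier result is that of West (1991). He showed, under symmetry and a power series condition, that (1.1) has martingale predictives only when $K$ is a Laplace density and $a=1/2$. We call this pair *West's rule*. His theorem concerns exact equality in one step, and does not say when a departure becomes detectable. Battiston and Cappello (2025, 2026) develop limit theory for almost conditionally identically distributed (a.c.i.d.) sequences, with applications to recursive KDEs. Hilbert et al. (2026), a revision of Christensen et al. (2026), prove total variation convergence of the one-step predictives for a class of smooth kernels and $a<1/2$. We know of no published bounds on $\Delta_{n,k}$ for growing blocks of (1.1).

In Section 2 we prove that $\Delta_{n,k}\to1$ whenever $k/\tau_n\to\infty$, in both settings and for every rule (1.1) except West's. In Section 3 we show that this is sharp in setting (I), for Gaussian and Laplace kernels, $a\le1/2$ and suitable densities. There we obtain the exact limit of $\Delta_{n,k}$, and show that West's rule can last for nearly $n$ steps. Section 4 treats the a.c.i.d. condition. The longer proofs are in the appendices.

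The exponents have a simple explanation. One resampling step moves the expected predictive density by a kernel average of the data, divided by $n$. Like the error of a KDE, this average has a systematic part of size $h_n^2$ and a random part of size $(nh_n)^{-1/2}$. The resulting trend is visible in $k$ observations when
$$
\frac{k^3}{n^2}\Big(h_n^4+\frac1{nh_n}\Big)
$$
is large. The rate that minimises the mean squared error thus also hides the trend for longest.

Throughout, $h=h_n$, $\widehat M(u)=\int e^{iux}M(dx)$, and $C$ is a positive constant, independent of $n$, which may change from line to line.

## 2 A lower bound for general kernels

**Theorem 2.1.** *Let $K$ have mean zero and finite variance, and suppose that (1.1) is not West's rule. In setting (I) with any density, and in setting (II) with any initial data,*
$$
\Delta_{n,k}\to1\quad\text{in probability whenever }k/\tau_n\to\infty.
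$$
*In particular, this holds whenever $k/n^{14/15}\to\infty$.*

### 2.1 The drift of the predictives

As observed by Christensen et al. (2026, Appendix D),
$$
\mathrm E(\mathbb P_{m+1}\mid\mathcal G_m)=\mathbb P_m*\frac{m\delta_0+K_{h_m}}{m+1}.
$$
Hence, for $m\ge n$, the density of $Y_{m+1}$ given $\mathcal G_n$ is $L_{n,m}*\mathbb P_n$, where $L_{n,m}$ is a nonrandom probability density. With $\chi=\widehat K$,
$$
\widehat L_{n,m}(u)=\chi(h_mu)\prod_{i=n}^{m-1}\frac{i+\chi(h_iu)}{i+1}.\tag{2.1}
$$
Since $\sum_m h_m/m<\infty$, the same recursion shows that in setting (II)
$$
\sup_n\mathrm E\int|y|\,\mathbb P_n(dy)<\infty.\tag{2.2}
$$
The first-order change in (2.1) will be described by
$$
\beta(v)=\chi(v)^2-\chi(v)-av\chi'(v).
$$
The next lemma is a limiting form of West's characterisation.

**Lemma 2.2.** *We have $\beta(v)=\kappa(a-\frac12)v^2+o(v^2)$ as $v\to0$. If $\beta\equiv0$, then (1.1) is West's rule.*

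*Proof.* The expansion follows from $\chi(v)=1-\kappa v^2/2+o(v^2)$ and $\chi'(v)=-\kappa v+o(v)$. Thus $\beta\equiv0$ forces $a=1/2$. On the maximal interval around zero where $\chi\ne0$, the function $w=1/\chi-1$ then satisfies $vw'=2w$. Hence $\chi(v)=(1+\kappa v^2/2)^{-1}$ on this interval, which by continuity is all of $\mathbb R$. ∎

### 2.2 A test of exchangeability

We compare the two halves of a block of length $k=2\ell\le n$. The difference between their average marginal densities is $\Psi*\mathbb P_n$, where
$$
\Psi=\frac1\ell\sum_{m=n}^{n+\ell-1}(L_{n,m+\ell}-L_{n,m}).
$$
Put $\gamma=\|\Psi*\mathbb P_n\|_1$ and $\varphi=\operatorname{sign}(\Psi*\mathbb P_n)$, and define
$$
T(x_1,\dots,x_k)=\sum_{j>\ell}\varphi(x_j)-\sum_{j\le\ell}\varphi(x_j).
$$

**Lemma 2.3.** *If $\gamma>0$, the event $\{|T|\ge\ell\gamma/2\}$ has probability at least $1-32/(\ell\gamma^2)$ under $P_{n,k}$, and at most $16/(\ell\gamma^2)$ under every exchangeable law.*

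*Proof.* Under an exchangeable law,
$$
\mathrm ET^2=k\{\mathrm E\varphi(X_1)^2-\mathrm E\varphi(X_1)\varphi(X_2)\}\le2k.
$$
Under $P_{n,k}$ we have $\mathrm ET=\ell\gamma$. Consider $\mathrm E(T\mid\mathcal G_m)$ as a function of $Y_m$. The term $\pm\varphi(Y_m)$ varies by at most 2. Each later term is an integral of $\pm\varphi$ against some $L_{m,m'}*\mathbb P_m$, so it varies by at most $2/m$. Each martingale increment therefore has conditional range at most 4, and $\operatorname{Var}T\le4k$. Apply Chebyshev's inequality in both cases. ∎

To bound $\gamma$ from below, we need to know that the data fluctuate on the scale of the bandwidth. Let $\nu_n=nh$ if $a<1$, and $\nu_n=\log n$ if $a\ge1$. The following lemma is proved in Appendix A.

**Lemma 2.4.** *Let $\eta\ne0$ be a real function with $\widehat\eta\in C_c^\infty(\mathbb R)$. In both settings, $\|\eta_h*\mathbb P_n\|_1^{-2}=O_P(\nu_n)$.*

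*Proof of Theorem 2.1.* Marginals of exchangeable laws are exchangeable, so $\Delta_{n,k}$ is nondecreasing in $k$. Since $\tau_n=o(n)$, we may assume that $k=2\ell=o(n)$. By Lemma 2.3, it suffices to show that $\ell\gamma^2\to\infty$ in probability.

Write $b_m=h_m/h$, and let $\Pi_m(v)$ be the product over $i$ in (2.1) at $u=v/h$. Then
$$
\begin{aligned}
&n\{\widehat L_{n,m+1}(v/h)-\widehat L_{n,m}(v/h)\}\\
&\quad=\Pi_m(v)\Big[\frac n{m+1}\chi(b_{m+1}v)\{\chi(b_mv)-1\}-n\int_{b_{m+1}}^{b_m}v\chi'(bv)\,db\Big].
\end{aligned}\tag{2.3}
$$
Uniformly in $n\le m<n+k$, we have $b_m\to1$, $n(b_m-b_{m+1})\to a$ and $|\Pi_m-1|+|\Pi_m'|\le Ck/n$. Now $\widehat\Psi(v/h)=(\ell/n)\beta_n(v)$, where $\beta_n$ is an average of functions of the form (2.3). Because $\chi\in C^2$, both $\beta_n\to\beta$ and $\beta_n'\to\beta'$ uniformly on compact sets. Expanding $\chi$ and $\chi'$ at zero in (2.3) also gives
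$$
\beta_n(uh)/h^2\to\kappa(a-\tfrac12)u^2\quad\text{for each fixed }u.
$$

Suppose first that $a\le1/5$. Given $\varepsilon>0$, choose $u\ne0$ so that $|\widehat{\mathbb P}_n(u)|\ge1/2$ with probability at least $1-\varepsilon$ for all large $n$. This is possible by the law of large numbers in (I), and by (2.2) in (II). On this event,
$$
\gamma\ge|\widehat\Psi(u)|/2\ge C^{-1}\ell h^2/n.
$$
Hence $\ell\gamma^2\ge C^{-1}(\ell/\tau_n)^3\to\infty$.

Suppose next that $a>1/5$. By Lemma 2.2, the symmetric open set $\{\beta\ne0\}$ is nonempty. Choose a nonzero, real, even $\widehat\eta\in C_c^\infty$ supported in it. For large $n$, define $w$ by $\widehat w=\widehat\eta/\beta_n$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$
\|w\|_1\le C(\|\widehat w\|_2+\|\widehat w'\|_2)\le C.
$$
Since $w_h*\Psi=(\ell/n)\eta_h$, Young's inequality yields
$$
\gamma\ge C^{-1}(\ell/n)\|\eta_h*\mathbb P_n\|_1.
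$$
The claim follows from Lemma 2.4, because $\tau_n^3\asymp n^2\nu_n$. ∎

The test also separates the resampled sequence from all priors simultaneously.

**Corollary 2.5.** *Under the assumptions of Theorem 2.1 in setting (II), there is a Borel subset of $\mathbb R^\infty$ which contains $(Y_m)_{m>n_0}$ a.s. and is null under every exchangeable law.*

*Proof.* Take $\ell=\lfloor n^{29/30}\rfloor$. Let $B_n$ be the event that $\ell\gamma^2\ge r_n$ and $|T|\ge\ell\gamma/2$. If $r_n\to\infty$ slowly enough, then $\Pr(B_n)\to1$. Under an exchangeable law, the block is conditionally exchangeable given its past, so $B_n$ has probability at most $16/r_n$. Take $\liminf B_n$ along a subsequence on which both errors are summable. ∎

## 3 Examples attaining the bound

We now work in setting (I), with $0<a\le1/2$, and let $K$ be the standard Gaussian density or $\frac12e^{-|z|}$. Then $\beta=\widehat\psi$, where
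$$
\psi=K*K-K+a(zK)',\qquad\int\psi=0,\qquad\int z^2\psi(z)\,dz=\kappa(1-2a).
$$
Let $d(x)=\min(x,1-x)$. We assume that $f$ vanishes outside $(0,1)$, is $C^2$ on $(0,1)$, and satisfies there
$$
f\asymp d^{s-1},\qquad|f'|\le Cf/d,\qquad|f''|\le Cf/d^2.\tag{3.1}
$$
Writing $\tau_n=n^\theta$, we require that
$$
s\ge2,\qquad\theta<\min\Big\{sa,\frac{s(1-a)}{s-1}\Big\}.\tag{3.2}
$$
The Beta$(s,s)$ density satisfies (3.1), and $s=1/a$ always satisfies (3.2). For $a=1/5$, condition (3.2) reads $14/3<s<7$.

**Theorem 3.1.** *Make the assumptions above.*

*(i) Suppose that (1.1) is not West's rule and that $k/\tau_n\to\omega\in[0,\infty)$. Then $\Delta_{n,k}\to2\Phi(\sigma/2)-1$ in probability, where $\Phi$ is the standard normal distribution function and*
$$
\sigma^2=\frac{\omega^3}{12}\Big\{\mathbf 1_{a\le1/5}\;c^4\kappa^2(\tfrac12-a)^2\int_0^1\frac{(f'')^2}f+\mathbf 1_{a\ge1/5}\;\frac1c\int\psi^2\Big\}.
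$$
*A term whose indicator vanishes is omitted.*

*(ii) For West's rule and $s=2$, we have $\Delta_{n,k}\to0$ in probability whenever $k=o(n/\log^4n)$.*

*Both statements remain true if the infimum defining $\Delta_{n,k}$ is restricted to mixtures of i.i.d. laws.*

Take, for example, a Gaussian kernel, $a=1/5$ and Beta(5,5) data. A mixture of i.i.d. laws can reproduce the first $k$ resampled points with vanishing error if and only if $k=o(n^{14/15})$.

### 3.1 A logistic Gaussian process with a trend

The theorem follows from an explicit approximation of $P_{n,k}$. Put
$$
\delta_*=\max\{h,(nh)^{-1/(s-1)}\},\qquad\delta=\delta_*\log^2n,\qquad S=[\delta,1-\delta].
$$
Let $g=K_h*\mathbb P_n$ and $D=\psi_h*\mathbb P_n$. From now on, $\varphi=\mathbf 1_SD/g$. Independently of the data, let $V$ be a continuous centred Gaussian process on $S$ with covariance
$$
\Sigma(x,y)=\frac{K_h(x-y)}{n\sqrt{f(x)f(y)}}.
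$$
It is a rescaled squared-exponential or Ornstein–Uhlenbeck process. For real $i\in[0,k]$, define the random densities
$$
F_i=N_i^{-1}\mathbf 1_S\,g\,e^{V+i\varphi/n},\qquad N_i=\int_Sg\,e^{V+i\varphi/n}.
$$
Let $\widetilde P$ be the mixture of $F_0\otimes\cdots\otimes F_{k-1}$ over $V$, with the data held fixed.

**Proposition 3.2.** *Under the assumptions of either part of Theorem 3.1, $\|P_{n,k}-\widetilde P\|_{\rm TV}\to0$ in probability.*

On these scales, the only departure from exchangeability is therefore the linear trend $i\varphi/n$. For West's rule $\psi=0$, and there is no trend.

Logistic Gaussian densities go back to Leonard (1978), and the connection between quadratic smoothing penalties and kernel estimates is classical (Silverman, 1984). Here we need to control a joint law of growing dimension. In Appendix B, we do so by using Gaussian integration by parts to compare the predictives of $\widetilde P$ with (1.1).

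We do not prove that Theorem 2.1 is sharp for $a>1/2$, in setting (II), or for other kernels and densities. Nor do we prove any upper limit on the block length for West's rule.

## 4 The a.c.i.d. condition

In setting (II), let $\xi_n=\frac12\|\mathrm E(f_{n+1}\mid\mathcal G_n)-f_n\|_1$. This is the smallest bound on the one-step drift that holds for all Borel sets, as in Battiston and Cappello (2025). We call the sequence a.c.i.d. if $\sum_n\xi_n<\infty$ a.s.

Proposition 2.2 of Christensen et al. (2026) states that Gaussian kernels fail this condition. Its proof neglects terms of the same order as the one it retains. Hilbert et al. (2026) drop the claim and leave the question open. The next result settles it for $a<1$, and shows that the obstruction in Theorem 2.1 occurs both with and without the a.c.i.d. property.

**Proposition 4.1.** *Consider setting (II) with $0<a<1$. For Gaussian and Laplace kernels, $\sum_n\mathrm E\xi_n<\infty$. For the uniform kernel on $[-1,1]$, $\sum_n\xi_n=\infty$ a.s.*

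*Proof.* With $b=h_{n+1}/h$, the drift is $M_h*\mathbb P_n$, where
$$
M=K_b-K+\frac{K_b*K-K_b}{n+1}.
$$
For the first two kernels, $M$ is even, integrates to zero and satisfies $|M(z)|\le Cn^{-1}e^{-|z|/2}$. Thus $|\widehat M(v)|\le Cv^2/n$ and $\|\widehat M\|_2\le C/n$. Apply Plancherel's theorem and Lemma A.1, splitting the integral at $|u|=1/h$. For some $\varepsilon>0$,
$$
\mathrm E\|M_h*\mathbb P_n\|_2^2\le Cn^{-2}\{h^4+(nh)^{-1}\}\log n\le Cn^{-2-\varepsilon}.
$$
By (2.2), $\mathrm E\int|x||M_h*\mathbb P_n(x)|\,dx\le C/n$. Splitting the $L^1$ norm at $|x|=n^{\varepsilon/3}$ now gives $\mathrm E\xi_n\le Cn^{-1-\varepsilon/3}$.

For the uniform kernel, $M\le Cn^{-1}\mathbf 1_{[-2,2]}-\frac12\mathbf 1_{(b,1]}$. Integrating the drift over $\bigcup_{i\le n}(Y_i+bh,Y_i+h]$ gives
$$
\xi_n\ge(1-b)(\tfrac12-C\pi_n),\qquad\pi_n=n^{-2}\#\{(i,j):i,j\le n,\ |Y_i-Y_j|\le3h\}.
$$
In the notation of Lemma A.1, $3hn^2\pi_n\le\int\mathcal N_3^2$, so $\mathrm E\pi_n\le Ch$. Hence $\sum_n\pi_n/n<\infty$ a.s., while $1-b\sim a/n$. ∎

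## A Fluctuations on the scale of the bandwidth

For fixed $R>0$, let $\mathcal N_R(x)=\#\{i\le n:|Y_i-x|\le Rh\}$.

**Lemma A.1.** *In setting (II),*
$$
\mathrm E|\widehat{\mathbb P}_n(u)|^2\le C\{n^{-1}+(1+|u|)^{-1/a}\},\qquad\mathrm E\int\mathcal N_R^2\le Cnh\nu_n.
$$

*Proof.* The quantities $v_m=\mathrm E|\widehat{\mathbb P}_m(u)|^2$ satisfy
$$
(m+1)^2v_{m+1}=\{m^2+2m\operatorname{Re}\chi(h_mu)\}v_m+1.
$$
By the Riemann–Lebesgue lemma, there is an $L$ with $|\chi(v)|\le1/4$ for $|v|\ge L$. Let $m_*$ be the first $m\ge n_0$ with $h_m|u|<L$, or $n$ if that is smaller. Induction gives $v_m\le2n_0/m$ for $n_0\le m\le m_*$. Since always $v_{m+1}\le v_m+(m+1)^{-2}$, we obtain $v_n\le(2n_0+1)/m_*$. This proves the first bound.

By Plancherel's theorem,
$$
\int\mathcal N_R^2\le Cn^2\int|\widehat{\mathbb P}_n(u)|^2\min(h^2,u^{-2})\,du.
$$
The expectation is at most $C(nh+n^2h^2)$ if $a<1$, and at most $Cnh\log n$ if $a\ge1$. ∎

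The next argument adapts the usual $L^1$ lower bound for KDEs (Devroye and Györfi, 1985). In setting (II) it uses the recursive forest representation of the scheme (Hilbert et al., 2026, Section 2).

*Proof of Lemma 2.4.* Put $W=\|\eta_h*\mathbb P_n\|_1$. Suppose that $Y_1,\dots,Y_n$ are independent given a $\sigma$-algebra $\mathcal H$. Changing one point changes $W$ by at most $2\|\eta\|_1/n$. By the Efron–Stein inequality, $\operatorname{Var}(W\mid\mathcal H)\le C/n=o(1/\nu_n)$. It therefore suffices to prove the lemma with $\mathrm E(W\mid\mathcal H)$ in place of $W$.

Let $v(x)$ be the conditional variance of $\sum_i\eta((x-Y_i)/h)$. The summands are bounded, so the fourth central moment is at most $C(v^2+v)$. By Hölder's inequality, the first absolute central moment is at least $C^{-1}v/\sqrt{1+v}$. Since $\mathrm E|X|\ge\frac12\mathrm E|X-\mathrm EX|$,
$$
\mathrm E(W\mid\mathcal H)\ge\frac1{Cnh}\int\frac{v(x)}{\sqrt{1+v(x)}}\,dx.\tag{A.1}
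$$

In setting (I), take $\mathcal H$ trivial. Then $v(x)/(nh)\to f(x)\int\eta^2$ for almost every $x$. The integrand in (A.1) is at least $\min\{1,v/(nh)\}\,nh/\sqrt{1+nh}$. Fatou's lemma gives $\mathrm EW\ge C^{-1}(1+nh)^{-1/2}$ for large $n$, as required.

In setting (II), write $Y_{m+1}=Y_{U_m}+h_mZ_m$, where $U_m$ is uniform on $\{1,\dots,m\}$, $Z_m\sim K$, and all these variables are independent. Let $J$ be the set of indices in $(n/2,n]$ that differ from every $U_m$ with $m<n$. There are at most $n/2$ indices $m\in(n/2,n)$, and each has $\Pr(U_m>n/2)\le1/2$. Hence $|J|\ge n/6$ with probability tending to one.

Let $\mathcal H$ reveal all the $U_m$, $m<n$, and those $Z_{i-1}$ with $i\le n$ and $i\notin J$. Given $\mathcal H$, the points indexed by $J$ are independent and the others are known. Put
$$
\mathcal M(x)=\#\{i\in J:|Y_{U_{i-1}}-x|\le h\},\qquad\text{so that}\quad\int\mathcal M=2h|J|.
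$$
For $i\in J$ and large $n$, we have $h_{i-1}/h\in[1,3^a]$. The function $\eta$ is analytic and nonconstant, and $Z\sim K$ has a density. Thus $\operatorname{Var}\eta(y-bZ)$ is positive, and by continuity it is bounded away from zero for $|y|\le1$ and $b\in[1,3^a]$. Consequently $v\ge\mathcal M/C$. As $\mathcal M$ is integer valued, (A.1) and Hölder's inequality give
$$
\mathrm E(W\mid\mathcal H)\ge\frac1{Cnh}\int\mathcal M^{1/2}\ge\frac{(\int\mathcal M)^{3/2}}{Cnh\,(\int\mathcal M^2)^{1/2}}.
$$
Choose $R$ with $\Pr(1+3^a|Z|\le R)\ge1/2$. Then $\mathcal M\le2\mathrm E(\mathcal N_R\mid\mathcal H)$, so $\int\mathcal M^2=O_P(nh\nu_n)$ by Lemma A.1. This completes the proof. ∎

## B Proofs for Section 3

### B.1 Preliminary estimates

Write
$$
t=k/n\to0,\qquad\lambda=nhf,\qquad\epsilon^2=h^4+\frac1{nh},\qquad\|u\|^2=\int_S\frac{u^2}f.
$$
Since $nh\delta_*^{s-1}\ge1$ and $s\ge2$,
$$
\frac1\lambda+\frac hd\le\frac{C\delta_*}d\le\frac C{\log^2n}\ \text{ on }S,\qquad t+\frac th\int_S\frac{\delta_*}d\le Ck\delta^s.\tag{B.1}
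$$
In particular, $1/f\le Cn$ on $S$. Condition (3.2) gives $s>4$ if $a\le1/5$, and $sa>1-a$ if $a\ge1/5$. Therefore
$$
\int_Sf\,\frac{h^4}{d^4}\le C(h^4+h^s\log n),\qquad h^s\log n=o(\epsilon^2).\tag{B.2}
$$

Call a function $M$ *regular* if it is even and $|M(z)|\le Ce^{-|z|/2}$. It may depend on $n$, provided the constant does not. Both the supremum and the integral of $|M_h(x)|$ over $|x|\ge\delta/2$ are then smaller than every power of $n^{-1}$. We call such contributions negligible.

**Lemma B.1.** *If $M$ is regular, then on $S$*
$$
\Big|\frac{M_h*f}f-\int M\Big|\le\frac{Ch^2}{d^2},\qquad\mathrm E\Big(\frac{M_h*\mathbb P_n}f-\int M\Big)^2\le C\Big(\frac{h^4}{d^4}+\frac1\lambda\Big).
$$
*Also $\int_{\{d<2\delta\}}|M|_h*f\le C\delta^s$. If $\int M=0$, then $\mathrm E\|M_h*\mathbb P_n\|^2\le C\epsilon^2$. If $M$ is fixed and Lipschitz, then $M_h*\mathbb P_n/f\to\int M$ uniformly on $S$, in probability.*

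*Proof.* For $x\in S$, expand $f(y)$ to second order on $|y-x|\le\delta/2$. The linear term integrates to zero, (3.1) bounds the remainder, and the other values of $y$ are negligible. This proves the first bound. The second follows because the variance of $M_h*\mathbb P_n$ is at most $(nh)^{-1}(M^2)_h*f$. The third follows from $\int_{\{d<3\delta\}}f\le C\delta^s$, and the fourth from (B.2).

For fixed $0<\varepsilon<1$, Bernstein's inequality gives
$$
\Pr\{|M_h*(\mathbb P_n-f)(x)|>\varepsilon f(x)\}\le2e^{-\varepsilon^2\lambda(x)/C}.
$$
By (B.1), we may take a union bound over a grid of mesh $n^{-4}$. The Lipschitz constant $C/h^2$ controls the points in between. ∎

Let $E_n$ be the event that $\int_{S^c}(g+|D|)\le n^{-1/2}$ and that, on $S$,
$$
f/2\le g\le2f,\qquad|D|\le f,\qquad K_{h'}*\mathbb P_n\ge f/4\quad\text{for all }h'\in[h/2,h].
$$
Apply Lemma B.1 to $K$, $\psi$ and $K(2\,\cdot)$, and note that $\delta^s=o(n^{-1/2})$. This gives $\Pr(E_n)\to1$. On $E_n$ we have $|\varphi|\le2$ and $\|D\|\le1$.

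Let $\widetilde{\mathrm E}$ denote expectation over $V$ and a block $X_1,\dots,X_k$ drawn from $F_0\otimes\cdots\otimes F_{k-1}$, with the data fixed.

**Lemma B.2.** *Put $e_i=F_i-g-gV-(i/n)D$ on $S$. On $E_n$, uniformly over $S$ and $i\in[0,k]$,*
$$
\widetilde{\mathrm E}F_i^4\le Cf^4,\qquad\widetilde{\mathrm E}(e_i/f)^2\le C\{\lambda^{-2}+n^{-1}+t^4(\varphi^2+\|D\|^2)\}.
$$

*Proof.* The variance of $V(x)$ is $K(0)/\lambda(x)$. By Young's inequality, that of $\int_SgV$ is at most $n^{-1}\int_Sg^2/f\le4/n$. Jensen's inequality gives $N_i\ge C^{-1}\exp(-2|\int_SgV|)$, and the first bound follows.

Put $U=V+i\varphi/n$. The random variable $e^U-1-U$ has $L^4$ norm at most $C(\lambda^{-1}+t^2\varphi^2)$. Since $\int D=0$,
$$
N_i-1=\int_SgV-\int_{S^c}(g+iD/n)+\int_Sg(e^U-1-U).
$$
As $(nh)^{-1}\le Cn^{-1/2}$, this has $L^4$ norm at most $C(n^{-1/2}+t^2\|D\|^2)$. Now use $e_i=g(e^U-1-U)+F_i(1-N_i)$ and the Cauchy–Schwarz inequality. ∎

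We also need a simple version of the Hellinger process bounds of Kabanov et al. (1986).

**Lemma B.3.** *Let laws $P,Q$ on $\mathbb R^k$ have predictive densities $p_j,q_j$, $0\le j<k$, and put $H_j^2=\frac12\int(\sqrt{p_j}-\sqrt{q_j})^2$. For $0<\varepsilon<1$,*
$$
\|P-Q\|_{\rm TV}\le2\sqrt{2\varepsilon}+\varepsilon^{-1}\mathrm E_Q\sum_jH_j^2.
$$

*Proof.* Let $P'$ use $p_j$ while $\sum_{i\le j}H_i^2\le\varepsilon$, and $q_j$ afterwards. Along every path, the product of the one-step affinities between $P'$ and $Q$ is at least $1-\varepsilon$. Their joint affinity is an average of these products, so $\|P'-Q\|_{\rm TV}\le\sqrt{2\varepsilon}$. Moreover, $\|P-P'\|_{\rm TV}\le P'(\sum_jH_j^2>\varepsilon)$. Replace $P'$ by $Q$ in this probability, at a cost of $\sqrt{2\varepsilon}$, and apply Markov's inequality. ∎

### B.2 Proof of Proposition 3.2

Work on $E_n$ and fix $0\le j<k$. Let $p_j$ and $q_j=\widetilde{\mathrm E}(F_j\mid X_{1:j})$ be the predictives of $P_{n,k}$ and $\widetilde P$. Define the signed measure
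$$
\zeta=\sum_{i=0}^{j-1}(\delta_{X_{i+1}}-F_i).
$$
Given $V$, its summands are independent and centred.

The likelihood $\mathcal L(V)=\prod_{i<j}F_i(X_{i+1})$ has derivative $\mathcal L\int u\,d\zeta$ in the direction of a continuous function $u$. For fixed $X_{1:j}$, the Cameron–Martin formula for the law of $V$ reads
$$
\mathrm E_V\{e^{zV(x)-z^2\Sigma(x,x)/2}\mathcal L(V)\}=\mathrm E_V\mathcal L(V+z\Sigma(x,\cdot)).
$$
We may differentiate at $z=0$, since $\mathcal L\le C^je^{2j\sup|V|}$ and $\sup|V|$ has all exponential moments. It follows that
$$
R(x)=\mathbf 1_S(x)g(x)\Big\{V(x)-\int\Sigma(x,y)\,\zeta(dy)\Big\}\quad\text{satisfies}\quad\widetilde{\mathrm E}\{R(x)\mid X_{1:j}\}=0.\tag{B.3}
$$

For $i\le j$, define $u_i$ on $\mathbb R$ by
$$
F_i=K_h*(\mathbb P_n+\zeta/n)+R+(i/n)D+u_i.\tag{B.4}
$$
Then $\int_{S^c}|u_i|\le C$, and on $S$ we have $u_i=e_i+\rho$, where
$$
\rho(x)=\frac1n\int K_h(x-y)\Big\{\frac{g(x)}{\sqrt{f(x)f(y)}}-1\Big\}\,\zeta(dy).
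$$
Write $K^\circ=K_{h_{n+j}}$ and $w=j/(n+j)$. Let a bar denote the average over $0\le i<j$; terms containing $w$ are absent when $j=0$. By (1.1),
$$
p_j=(1-w)K^\circ*(\mathbb P_n+\zeta/n)+wK^\circ*\bar F.
$$
Substitute (B.4) into $F_j-p_j$ and use (B.3). With $\Gamma=(1-w)K^\circ+wK^\circ*K_h-K_h$, we obtain
$$
\begin{aligned}
q_j-p_j=\widetilde{\mathrm E}\Big[&u_j-wK^\circ*\Big(\bar u+\frac{j-1}{2n}D\Big)\\
&-\Big(\Gamma-\frac jn\psi_h\Big)*\mathbb P_n-\frac1n\Gamma*\zeta\ \Big|\ X_{1:j}\Big].
\end{aligned}\tag{B.5}
$$

We bound the terms in turn. Write $\mathbb E$ for $\mathrm E\,\mathbf 1_{E_n}\widetilde{\mathrm E}$, which also averages over the data. By Lemmas B.1 and B.2 and (B.1),
$$
k\,\mathbb E\|e_i\|^2\le C\Big(\frac th\int_S\frac1\lambda+t+kt^4\epsilon^2\Big)\le C(k\delta^s+kt^4\epsilon^2).
$$
Conditional independence, the bound $\widetilde{\mathrm E}F_i\le Cf$, and (3.1) give
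$$
\begin{aligned}
\widetilde{\mathrm E}\rho(x)^2&\le\frac{Ck}{n^2}\int_SK_h(x-y)^2\Big\{\frac{g(x)}{\sqrt{f(x)}}-\sqrt{f(y)}\Big\}^2dy\\
&\le\frac{Ckf(x)}{n^2h}\Big\{\Big(\frac{g(x)}{f(x)}-1\Big)^2+\frac{h^2}{d(x)^2}\Big\}.
\end{aligned}
$$
Hence $k\,\mathbb E\|\rho\|^2\le Ck\delta^s$, again by Lemma B.1 and (B.1).

Next, $\Gamma=M_h$, where $M=K_b-K+w(K_b*K-K_b)$ and $b=(1+j/n)^{-a}$. For both kernels, the first two derivatives of $K_b(z)$ in $b\in[1/2,1]$ are bounded by $Ce^{-|z|/2}$. Taylor's formula therefore gives $M=(j/n)\psi+t^2M^*$, with $M^*$ regular and $\int M^*=0$. Lemma B.1 and conditional independence yield
$$
\mathbb E\|(\Gamma-j\psi_h/n)*\mathbb P_n\|^2+t^4\,\mathbb E\|D\|^2\le Ct^4\epsilon^2,\qquad\mathbb E\|\Gamma*\zeta/n\|^2\le\frac{Ct^3}{nh}.
$$

To handle the convolution in (B.5), note that any $u$ with $\int_{S^c}|u|\le C$ satisfies
$$
\int_{\{d\ge2\delta\}}\frac{(K^\circ*u)^2}f\le C\|u\|^2+Cn^{-2}.
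$$
Indeed, if $d(x)\ge2\delta$ and $|x-y|\le\delta$, then $y\in S$ and $f(y)\asymp f(x)$, so Jensen's inequality applies to this part of the convolution. The rest is a negligible multiple of $\|u\|_1\le\|u\|+C$.

On $S$ we have $p_j\ge f/8$. Therefore
$$
H_j^2\le4\int_{\{d\ge2\delta\}}\frac{(q_j-p_j)^2}f+\int_{\{d<2\delta\}}(p_j+q_j).
$$
Since $\mathbb Ep_j\le CK^\circ*f$ and $\mathbb Eq_j\le Cf$, the last integral has expectation at most $C\delta^s$. Apply conditional Jensen's inequality to (B.5) and sum over $j$:
$$
\mathbb E\sum_{j<k}H_j^2\le C(k\delta^s+kt^3\epsilon^2).\tag{B.6}
$$
If $k=O(\tau_n)$, then $k\delta^s\to0$ by (3.2), and $kt^2\epsilon^2=O(1)$. Thus (B.6) tends to zero.

For West's rule, $\widehat K_{h_m}(u)=m/(m+c^2u^2)$, which gives $\Gamma=0$ exactly. Also $D=0$, so the second term of (B.6) is absent. With $s=2$, the first term is $O(t\log^4n)$ and tends to zero. In both cases, Lemma B.3 completes the proof. ∎

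### B.3 Proof of Theorem 3.1

For West's rule, $\widetilde P$ is a mixture of i.i.d. laws, which proves (ii). In (i), we may assume that $\omega>0$, since the case $\omega=0$ then follows by monotonicity in $k$. We have $\sigma>0$, because $f''\not\equiv0$ and $\psi\not\equiv0$.

*The size of the trend.* We first show that
$$
\frac{k^3}{12n^2}\|D\|^2\to\sigma^2\quad\text{in probability},\tag{B.7}
$$
using the standard decomposition of an integrated squared error (Hall, 1984). Write
$$
D=\psi_h*f+\bar z,\qquad\bar z=\frac1n\sum_{i=1}^nz_i,\qquad z_i=\psi_h(\cdot-Y_i)-\psi_h*f.
$$
On $(0,1)$ we have $h^{-2}\psi_h*f\to\kappa(\frac12-a)f''$. If $a\le1/5$, then $s>4$, and Lemma B.1 with dominated convergence gives
$$
h^{-4}\|\psi_h*f\|^2\to\kappa^2(\tfrac12-a)^2\int_0^1(f'')^2/f.
$$
If $a>1/5$, then $\|\psi_h*f\|^2=o(\epsilon^2)$ by (B.2).

Lemma B.1 also gives $\mathrm E\|z_1\|^2\sim h^{-1}\int\psi^2$, and (B.1) gives $\|z_1\|^2\le Cn$. For nonrandom $u$, the inner product associated with $\|\cdot\|$ satisfies
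$$
\mathrm E\langle u,z_1\rangle^2\le\|\psi\|_1\int_S(u/f)^2\,(|\psi|_h*f)\le C\|u\|^2.
$$
Consequently $\mathrm E\langle\psi_h*f,\bar z\rangle^2\le C\epsilon^2/n=o(\epsilon^4)$, and
$$
\operatorname{Var}\|\bar z\|^2\le n^{-3}\mathrm E\|z_1\|^4+2n^{-2}\mathrm E\langle z_1,z_2\rangle^2\le\frac C{n^2h}=o(\epsilon^4).
$$
Hence $\|D\|^2=\|\psi_h*f\|^2+(nh)^{-1}\int\psi^2+o_P(\epsilon^2)$, which proves (B.7).

Let $F_*=F_{(k-1)/2}$, and let $v$ be the variance of $\varphi$ under $F_*$. By Lemma B.2, $\sup_S\widetilde{\mathrm E}(F_*/g-1)^2\to0$ on $E_n$. Also $g/f\to1$ uniformly on $S$, in probability. Thus
$$
\int\varphi^2F_*=\{1+o_P(1)\}\|D\|^2,\qquad\int\varphi F_*=\int_SD+o_P(\|D\|)=o_P(\epsilon).
$$
Put $t_j=\{j-(k-1)/2\}/n$ for $0\le j<k$. Then $\sum_jt_j=0$ and, in probability over the data and $V$,
$$
v\sum_jt_j^2\to\sigma^2.\tag{B.8}
$$

*The upper bound.* Condition on the data and on $V$. Let $\Lambda(z)=\log\int e^{z\varphi}F_*$ and $T=\sum_jt_j\varphi(X_{j+1})$. The likelihood ratio of $\bigotimes_jF_j$ to $F_*^{\otimes k}$ is
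$$
\exp\Big\{T-\sum_j\Lambda(t_j)\Big\}.
$$
Since $|\varphi|\le2$, we have $\Lambda''(z)=v\{1+O(t)\}$ for $z=O(t)$. By (B.8), $\sum_j\Lambda(zt_j)\to z^2\sigma^2/2$ for each fixed $z$. Convergence of moment generating functions shows that $T$ is asymptotically $\mathrm N(0,\sigma^2)$ under $F_*^{\otimes k}$, and asymptotically $\mathrm N(\sigma^2,\sigma^2)$ under $\bigotimes_jF_j$.

The total variation distance between these two laws therefore tends to $2\Phi(\sigma/2)-1$. Averaging over $V$ and applying Proposition 3.2 gives the upper bound, with a mixture of i.i.d. laws as the approximant.

*The lower bound.* Let $\bar\varphi$ be the average of the $\varphi(X_j)$, and put
$$
\widehat\sigma^2=\frac1{k-1}\sum_{i=0}^{k-1}t_i^2\sum_{j=1}^k\{\varphi(X_j)-\bar\varphi\}^2.
$$
Write $\mu=\int\varphi F_*$. Under $\bigotimes_jF_j$, the average of $\{\varphi(X_j)-\mu\}^2$ has mean $v\{1+O(t)\}$ and variance $O(v/k)$. Also, $\bar\varphi-\mu$ has mean $O(tv)$ and variance $O(v/k)$. Since (B.8) gives $kv\to\infty$, it follows that $\widehat\sigma\to\sigma$ in probability. For fixed $0<\varepsilon<\sigma$, the event
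$$
B=\{T>\sigma^2/2,\ |\widehat\sigma-\sigma|\le\varepsilon\}
$$
thus has probability tending to $\Phi(\sigma/2)$ under $\widetilde P$, and hence under $P_{n,k}$.

Under any exchangeable $Q$, the order of the block is uniform given its values. We use the following theorem of Bolthausen (1984). If a $k\times k$ array has zero row and column sums and $\sum a_{ij}^2=k-1$, and $\pi$ is a uniform permutation, then the distribution function of $\sum_ia_{i\pi(i)}$ is uniformly within $C\sum|a_{ij}|^3/k$ of $\Phi$. Here $C$ is absolute.

Take $a_{ij}=t_{i-1}\{\varphi(X_j)-\bar\varphi\}/\widehat\sigma$. The error is at most $C\max|a_{ij}|\le Ct/\widehat\sigma$. Uniformly in $Q$, we obtain
$$
Q(B)\le1-\Phi\Big(\frac{\sigma^2}{2(\sigma+\varepsilon)}\Big)+O(t).
$$
Subtracting and letting $\varepsilon\downarrow0$ gives the matching lower bound. ∎
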